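\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Oracle}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\title{Noisy Human Judgement Can Make Debate Exponentially Long}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The case for debate as a method of AI oversight rests on a compression theorem: two competing provers can reduce any polynomial-space computation to an exchange of polynomial length, even if it consults human judgement exponentially often. This theorem treats human judgement as deterministic and exactly known to the provers. We show that it fails when either assumption is dropped, even for computations that are themselves insensitive to noise. For a \emph{stochastic} judge, we give a linear-space computation that is $O(1)$-Lipschitz in the sense of Brown-Cohen, Irving and Piliouras, for which every debate needs exponentially many bits or exponentially many judgements. For a deterministic judge that the provers \emph{mispredict} at rate $\delta$, we give a noise-tolerant computation with time $T$ and space $O(\log T)$ whose optimal debate cost is $1+\delta T$, up to polylogarithmic factors. The lower bounds are unconditional. They allow unbounded provers, any number of rounds, private channels and cross-examination.
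\end{abstract}

\section{Introduction}

Language models now carry out tasks made of far more steps than a person could review, and many of these steps are matters of judgement. Debate \citep{irving2018ai} is a proposal for supervising such work. Two models argue for opposite conclusions and narrow their dispute until it concerns a single step, which a human then settles. If each exchange halves the dispute, a short conversation can audit an enormous computation. Formally, debates of polynomial length decide all of PSPACE. Unlike IP $=$ PSPACE, this remains true when the computation queries a black box, which is why it can be applied to human judgement.

For a motivating example, suppose that a model consolidates the accounts of a company with a very large number of subsidiaries. Many transfers between subsidiaries could reasonably be booked in either of two years, and accountants would be divided about them. None of these calls affects the company's total, provided that each transfer is booked in the same way at both ends. Now let two models dispute the total because one of them has falsified an entry. Their subtotals for half of the subsidiaries will differ, but this is also what happens when they make different reasonable calls. If they keep halving, they may well end at a borderline transfer, where the human has no grounds to rule against either of them.

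The example shows only that one protocol can fail. The answer does not depend on the borderline calls, so one might expect a better protocol to step around them. Brown-Cohen, Irving and Piliouras \citep{bip} provide the language in which to ask this. They model human judgement by a stochastic oracle, and call a computation $K$-Lipschitz if moving the oracle's probabilities by $\epsilon$ moves its acceptance probability by at most $K\epsilon$. They verify such computations with $O(K^2)$ human judgements. However, their provers walk through all $T$ steps of the computation together, whereas for a deterministic oracle and space $S$ they exchange only $O(S\log T)$ bits. The same paper asks whether debate can reach computations with no short human-verifiable transcript, whether the provers can make do with an approximate oracle, and whether the verifier's oracle may contain errors.

These questions share a common core: does the exponential compression of debate survive when human judgement is inexact? We prove that in general it does not.

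\subsection{Our Results}

The \emph{length} $L$ of a debate is the total number of bits that the provers send, including during cross-examination. We write $q$ for the number of human judgements that the verifier requests. Section~\ref{sec:debate} gives the model, which places no limit on anyone's running time.

In Section~\ref{sec:stochastic} we consider stochastic judges. We construct an $O(1)$-Lipschitz computation in space $O(n)$ for which every debate has
\[
q\,(L+1)=\Omega(2^n/n^3).
\]
Thus debate does not capture PSPACE relative to stochastic oracles, even under the Lipschitz assumption. With more memory the same problem is solvable in time $T=2^n\poly(n)$. Hence the roughly $T$ bits exchanged in the stochastic protocol of \citep{bip} are necessary, up to polylogarithmic factors.

In Section~\ref{sec:inexact} the judge is deterministic, but either the provers mispredict a random $\delta$ fraction of its answers, or the verifier receives wrong answers on a random $\delta$ fraction of questions. For a computation with time $T$ and space $O(\log T)$ that tolerates a constant error rate, we show that the optimal value of $L+q$ is $1+\delta T$ up to polylogarithmic factors. At any small constant error rate, following the debate costs about as much as performing the computation.

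Finally, Section~\ref{sec:tolerant} identifies what survives. Short public debates with a stochastic judge decide exactly the polynomial-space computations that tolerate \emph{inconsistent} approximate answers to repeated questions.

\section{Related work}

The power of debate with a deterministic judge \citep{irving2018ai} comes from alternation \citep{cks}. Cross-examination is due to Barnes and Christiano \citep{barnes}. Our starting point is \citep{bip}, which introduced stochastic oracles and the Lipschitz condition to this setting. Brown-Cohen et al.~\citep{dqc} show that a deterministic judge needs to read only logarithmically many bits of a polynomial-length debate.

Prover-estimator debate \citep{pe} and the protocol of Li et al.~\citep{li} apply to recursive arguments whose individual steps are stable. The lower bound in \citep{li} counts the oracle queries that a bounded critic needs to find a flaw, so it does not constrain provers who know the whole oracle. Chen, Kalai and Xi \citep{ckx} and Guan et al.~\citep{guan} verify computations that withstand corruption of an arbitrary small fraction of their oracle answers. Our computations withstand errors that are spread out, but not errors concentrated in one place, so those results do not apply to them. To our knowledge, no superpolynomial lower bound was known for debates between all-knowing provers about Lipschitz polynomial-space computations.

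The proof builds on several ideas from communication complexity. Running two honest strategies on different inputs is the argument of Karchmer and Wigderson \citep{kw}. Comparing one parity defect with three interchangeable defects goes back to Raz and Wigderson \citep{rw}, and was applied to Tseitin formulas by G\"o\"os and Pitassi \citep{gp}. We use the Pythagorean inequality for Hellinger distance from the $\ell_\infty$ lower bound of Bar-Yossef et al.~\citep{bjks}, and an information bound of the kind used in distributed estimation \citep{bgmnw}. The circuit lower bounds in \citep{rw,gp}, like those for hazard-free circuits \citep{hazard}, count only certain kinds of disagreement between the players. A debate verifier can exploit any noticeable disagreement. Our main new ingredient is a problem that stays hard when the two sides nearly agree on everything outside one small location.

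Our small-space machine uses randomly shifted rounding, as in Saks and Zhou \citep{sz} and in replicable statistics \citep{ilps,hopkins}.

\section{Preliminaries}

We write $[r]=\{1,\dots,r\}$, and $y^j$ for the string $y$ with bit $j$ flipped. A \emph{stochastic oracle} on a set $Z$ of questions is given by a table $p:Z\to[0,1]$. Each time it is asked $z$, it returns a fresh bit that equals $1$ with probability $p(z)$. We identify the oracle with its table. It is \emph{deterministic} if $p$ takes values in $\{0,1\}$. Distances between tables are in the supremum norm.

\begin{definition}[\citep{bip}]
A probabilistic oracle machine $M$ is \emph{$K$-Lipschitz at $p$} if for every table $p'\ne p$,
\[
\sup_x\big|\Pr[M^{p}(x)=1]-\Pr[M^{p'}(x)=1]\big|<K\|p-p'\|_\infty .
\]
\end{definition}

Without such a condition lower bounds are trivial, since the answer could hinge on a digit of $p(z)$ that the verifier cannot measure. Our baseline is the following result.

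\begin{fact}[{\citep[Theorem 5.1]{bip}}]\label{fact:bisect}
Let $M$ be a deterministic oracle machine with time $T$ and space $S\ge\log T$. There is a debate of length $O(S\log T)$ with $O(1)$ verifier queries in which, for every deterministic oracle, the side that claims the true output of $M$ has a strategy that always wins.
\end{fact}

For distributions $P,Q$ on a finite set, let $h(P,Q)=\|\sqrt P-\sqrt Q\|_2$. We use the standard facts that total variation distance is at most $h$, that $h^2\le\min\{2,\KL(P\|Q)\}$, and that
\begin{equation}\label{eq:ber}
\KL(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(b))\le \frac{(a-b)^2}{b(1-b)}\le 6(a-b)^2\qquad\text{for } b\in[0.24,0.76].
\end{equation}
Information is measured in nats. Throughout, $n$ is sufficiently large and $N=2^n$.

\section{Debate}\label{sec:debate}

A \emph{debate} is an interaction among two sides $A,B$ and a verifier $V$. The verifier first draws its coins from a finite distribution. The \emph{record} consists of these coins, all bits sent so far, and all oracle answers that $V$ has received. The record determines which of the following happens next: one of the three parties sends a bit, $V$ asks the oracle a question, or $V$ halts. It also determines the bits, questions and verdict of $V$. The total number of steps is bounded.

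A \emph{strategy} for a side chooses its next bit from the record and from that side's own randomness. The protocol specifies a set of allowed strategies for each side, and these sets do not depend on the oracle. Private coins, private channels and simultaneous moves are restrictions on which parts of the record a strategy may use. The same is true of cross-examination and rewinding, where all copies of a model together form one side.

\subsection{The cost of a debate}

\begin{definition}\label{def:debate}
A debate has \emph{length} $L$ and makes $q\ge1$ \emph{queries} if, whatever bits are sent and received, $A$ and $B$ send at most $L$ bits in total and $V$ asks at most $q$ questions. Let $\cF$ be a family of oracles, each labelled \emph{yes} or \emph{no}. The debate \emph{solves} $\cF$ with completeness $c$, soundness $s$ and \emph{gap} $\alpha=c-s>0$ if:
\begin{itemize}
\item \textbf{Completeness:} For every yes oracle, some strategy for $A$ makes $V$ accept with probability at least $c$ against every strategy for $B$.
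\item \textbf{Soundness:} For every no oracle, some strategy for $B$ makes $V$ accept with probability at most $s$ against every strategy for $A$.
\end{itemize}
\end{definition}

The truthful strategy may depend on the entire oracle in any way. In particular, the provers know all of the judge's probabilities exactly.

\subsection{What length means for training}

\textbf{Without cross-examination:} The judge reads the transcript, so the length is a cost in human time.

\textbf{With cross-examination:} The judge may read only a few bits, but the models must still produce every message. The length is then a lower bound on their work in each training episode. This holds even if they can answer any question about the computation at no cost.

\section{Stochastic debate}\label{sec:stochastic}

Figure~\ref{fig:problem} defines the hard family $\cF_n$. The oracle describes a point on the unit circle for each vertex and each edge of a graph. An edge shows only the \emph{square} of a hidden phase. To decode, one picks a square root on every edge, uses these roots to extract a sign at every vertex, and multiplies the signs. Either root will do, since changing a root changes the signs at both ends of the edge. But the circle has no continuous square root, so any rule for picking one has borderline cases.

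\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{The phase parity problem}
\begin{enumerate}
\item The vertices are the $N$ strings in $\{0,1\}^n$. The edges are the $2N$ strings in $\{0,1\}^{n+1}$, each directed from its $n$-bit prefix to its $n$-bit suffix. A \emph{site} is a vertex or an edge. The set $Z$ contains two questions $(x,0),(x,1)$ for each site $x$, so $|Z|=6N$.
\item Given unit complex numbers $\zeta=(\zeta_e)$ on the edges and a set $D$ of vertices, called \emph{defects}, put
\[
\omega_e=\zeta_e^2,\qquad
\omega_v=(-1)^{\mathbf 1[v\in D]}\prod_{e\text{ into }v}\zeta_e\prod_{e\text{ out of }v}\overline{\zeta_e}.
\]
\item The \emph{ideal table} $p_{\zeta,D}$ is given by
\[
p_{\zeta,D}(x,0)=\tfrac12+\tfrac14\operatorname{Re}\omega_x,\qquad
p_{\zeta,D}(x,1)=\tfrac12+\tfrac14\operatorname{Im}\omega_x .
\]
\item The family $\cF_n$ consists of all tables within $1/400$ of some $p_{\zeta,D}$. The label is \emph{yes} if $|D|$ is even and \emph{no} if $|D|$ is odd.
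\end{enumerate}
\end{minipage}}
\caption{The hard family of stochastic oracles. Lemma~\ref{lem:decode} shows that the label is well defined.}
\label{fig:problem}
\end{figure}

\begin{theorem}\label{thm:stochastic}
The family $\cF_n$ has the following properties.
\begin{enumerate}
\item The label is computed with error at most $N^{-3}$ by a machine with space $O(n)$ and time $N^2\poly(n)$, and also by a machine with time $N\poly(n)$. Both machines are $401$-Lipschitz at every oracle in $\cF_n$.
\item Every debate that solves $\cF_n$ with gap $\alpha$, length $L$ and $q$ queries satisfies
\[
q\,(L+1)=\Omega\big(\alpha^4N/n^3\big).
\]
\item A constant gap is achievable with $L=O(N)$ and $q=O(1)$, and also with $L=0$ and $q=O(Nn)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:pspace}
There are a stochastic oracle $\Oracle$ and a language with the following properties. The language is decided relative to $\Oracle$ by a linear-space machine that is $401$-Lipschitz at $\Oracle$. Every debate for it with completeness $3/5$ and soundness $2/5$, whose verifier is a Turing machine, has $q(L+1)=\Omega(2^n/n^3)$ on inputs of length $n$.
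\end{corollary}

The proofs appear in Appendix~\ref{app:stochastic}. By the dependence on $\alpha$ in Theorem~\ref{thm:stochastic}, a debate of polynomial cost cannot even guarantee the truthful side an inverse-polynomial advantage on $\cF_n$. In contrast, suppose that the probabilities are rounded once and for all to multiples of $1/400$ and supplied as a deterministic oracle. Then Fact~\ref{fact:bisect} gives a debate of length $O(n^2)$.

The idea of the lower bound is as follows. Give $A$ a table with no defect and $B$ a table with one defect at a random vertex $v$. Use the same phases for both, and perturb the two tables independently by an amount too small for $V$ to measure. Each side plays the truthful strategy for its own table. To tell which table is the real one, $V$ must ask about $v$.

Because of the perturbation, a short transcript can be sensitive to only a small part of the phases. Its distribution therefore barely moves when we slowly rotate the phases along a path between two random vertices $u$ and $w$. After half a turn every edge looks as it did before, but both tables have acquired defects at $u$ and $w$. The product structure of communication protocols then shows that we may add these two defects to the table of $B$ alone. Now $u$, $v$ and $w$ play symmetric roles. So the transcript for a defect at $v$ looks like the transcript for a defect at $u$, and $V$ cannot have found $v$.

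\paragraph{An Example for Theorem~\ref{thm:stochastic}.}
In the accounting example, vertices play the role of subsidiaries and edges the role of transfers. Choosing a square root corresponds to choosing the year in which a transfer is booked, and the defect is the falsified entry. Rotating the phases along a path corresponds to changing the facts about a chain of transfers so gradually that no single step can be disputed, until all of them have crossed the borderline. The theorem says that, with a constant number of human judgements, the models can do little better than to list how they booked every transfer.

\section{Debate with inexact oracles}\label{sec:inexact}

We now let the true oracle be deterministic, and consider two relaxations raised as open problems in \citep{bip}. A \emph{$\delta$-random set} contains each question independently with probability $\delta$.

\begin{definition}\label{def:errors}
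Let $E$ be a $\delta$-random set. We modify Definition~\ref{def:debate} in one of two ways, with all probabilities also taken over $E$.
\begin{itemize}
\item \textbf{Inexact provers:} The verifier queries the true oracle. The truthful side must choose its strategy as a function of a predicted table, which is the true table with the answers in $E$ flipped. Its opponent does not see $E$.
\item \textbf{Inexact verifier:} The truthful side knows the true oracle but not $E$. Its opponent sees $E$ and, before the debate, may alter the verifier's oracle on any questions in $E$.
\end{itemize}
A deterministic machine is \emph{$\delta$-robust} at an oracle if, with probability at least $9/10$ over $E$, no alteration of the answers in $E$ changes its output.
\end{definition}

Let $\cG_n$ consist of the deterministic oracles on $Z\times[r]$ whose table of averages over $[r]$ lies in $\cF_n$, with the same label. Here $r=C_0n$ for a large integer constant $C_0$. One can think of $(z,i)$ as the $i$-th wording of question $z$.

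\begin{theorem}\label{thm:inexact}
Let $0<\delta\le10^{-3}$. The label of $\cG_n$ is computed by a deterministic machine with time $T=N\poly(n)$ and space $O(n)$ that is $\delta$-robust at every oracle in $\cG_n$. In either model of Definition~\ref{def:errors}, every debate that solves $\cG_n$ with gap $\alpha$, length $L$ and $q$ queries satisfies
\[
L/\delta+q=\Omega\big(\alpha^2N/n^3\big).
\]
\end{theorem}

A simple protocol matches the resulting bound on $L+q$.

\begin{theorem}\label{thm:upper}
Let $M$ be a deterministic machine with time $T$ and space $S\ge\log T$, whose questions come from a fixed set of size $m$. In either model of Definition~\ref{def:errors}, there is a debate of length $O((1+\delta m)S\log T)$ with $O(1+\delta m)$ queries that decides the output of $M$, with completeness $4/5$ and soundness $1/5$, on all oracles at which $M$ is $\delta$-robust.
\end{theorem}

The proofs appear in Appendix~\ref{app:inexact}. Together they show that for $\cG_n$ and gap $3/5$, the least possible value of $L+q$ is $1+\delta T$ up to a factor of $\polylog\, T$. The debate pays for each mispredicted judgement, although these mistakes have no effect on the answer. Even the exponentially small error rate $\delta=2^{-n/2}$ forces exponential cost.

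\section{What short debates can still decide}\label{sec:tolerant}

The small-space machine in Theorem~\ref{thm:stochastic} spends most of its time making sure that it settles each borderline question in the same way whenever it returns to it. This turns out to be exactly the ability that a short public debate lacks.

\begin{definition}
Let $1/\epsilon$ be a positive integer. An \emph{$\epsilon$-reading} of a question $z$ is a multiple of $\epsilon/4$ in $[0,1]$ that is within $\epsilon$ of $p(z)$. A deterministic machine decides a language \emph{$\epsilon$-tolerantly} if it halts with the right answer whenever each of its queries is answered by an $\epsilon$-reading. Different queries to the same question may receive different readings.
\end{definition}

Call a debate \emph{plain} if the two sides alternate public messages, after which a probabilistic polynomial-time verifier with oracle access gives its verdict.

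\begin{theorem}\label{thm:tolerant}
Relative to any stochastic oracle, a language has a plain debate of polynomial length with completeness $3/5$ and soundness $2/5$ if and only if it is decided $\epsilon$-tolerantly in polynomial space for some $\epsilon=1/\poly(n)$.
\end{theorem}

The proof, in Appendix~\ref{app:tolerant}, adapts the classical argument of \citep{cks}. By Corollary~\ref{cor:pspace}, this class does not contain all Lipschitz polynomial-space computations.

\section{Conclusion and Open Problems}

A computation can be insensitive to noise in human judgement while every short debate about it is defeated by that noise. Since efficient provers send only polynomially many bits, no extension of doubly-efficient debate within the model of Section~\ref{sec:debate} covers all Lipschitz polynomial-space computations, whatever the provers know. A guarantee for very long computations needs a further assumption, such as tolerance to inconsistent judgements or a single model of the judge shared by both sides. Our hard instances are artificial, and we do not know how often the obstruction arises in practice.

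\paragraph{The Role of Memory:}
For a stochastic judge and constant $q$, our length bound is $T/\polylog\,T$ in general, but only $\sqrt T/\polylog\,T$ for space $O(\log T)$. What is the right exponent in small space?

\paragraph{The Role of Repeated Questions:}
Our small-space machine asks the same question in different contexts. Suppose instead that each question contains the machine's whole configuration and the current time. Does every $O(1)$-Lipschitz machine of this kind have a debate of cost $\poly(S,\log T)$?

\clearpage
\appendix

\section{Decoding Phase Parity}

A \emph{rounded table} is a function from $Z$ to the multiples of $1/400$ in $[-1,2]$.

\begin{lemma}\label{lem:decode}
There is a deterministic decoder that, given a rounded table $t$ within $1/100$ of $p_{\zeta,D}$, outputs $(-1)^{|D|}$. It makes $10N$ reads at fixed positions, and uses space $O(n)$ and time $N\poly(n)$.
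\end{lemma}

\begin{proof}
For each site let $\hat\omega_x=4(t(x,0)-\frac12)+4i(t(x,1)-\frac12)$, so that $|\hat\omega_x-\omega_x|\le0.06$. For each edge let $\hat\zeta_e$ be a square root of $\hat\omega_e$, chosen by a fixed rule. The numbers $|\hat\zeta_e-\zeta_e|$ and $|\hat\zeta_e+\zeta_e|$ have product at most $0.06$ and sum at least $2$. Hence $|\hat\zeta_e-\beta_e\zeta_e|\le0.06$ for some sign $\beta_e$. At each vertex consider
\[
\hat\omega_v\prod_{e\text{ into }v}\overline{\hat\zeta_e}\prod_{e\text{ out of }v}\hat\zeta_e .
\]
This product has five factors, so it is within $1.06^5-1<1$ of the sign
\[
(-1)^{\mathbf 1[v\in D]}\prod_{e\text{ into }v}\beta_e\prod_{e\text{ out of }v}\beta_e .
\]
The decoder recovers this sign from the real part, by a finite lookup on ten entries of $t$. It outputs the product of the signs over all $v$. Each $\beta_e$ occurs twice, so the output is $(-1)^{|D|}$.
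\end{proof}

If a table is within $1/400$ of two ideal tables, then its rounding is within $1/100$ of both. Their defect sets therefore have the same parity, and the label in Figure~\ref{fig:problem} is well defined.

\section{Short Transcripts Do Not Locate a Defect}\label{app:main}

Fix an integer $r\ge1$ and $0<\delta\le1/2$. A \emph{bit table} is an element of $\{0,1\}^{Z\times[r]}$. The bits $(z,1),\dots,(z,r)$ form \emph{block} $z$. The questions $(v,0),(v,1)$ and the bits of their blocks are said to be \emph{at} the vertex $v$.

\paragraph{The hard distribution.}
Draw independently a uniform phase $\zeta_e$ for each edge, a uniform $U_j\in[0,1]$ for each $j\in Z\times[r]$, and a uniform vertex $v$. Define bit tables by
\[
Y(\zeta,D)_{(z,i)}=\mathbf 1\big[U_{(z,i)}\le p_{\zeta,D}(z)\big],\qquad
Y=Y(\zeta,\emptyset),\qquad Y'=Y(\zeta,\{v\}).
\]
The tables $Y$ and $Y'$ agree except at $v$. Let $X$ and $X'$ be \emph{$\delta$-noisy copies} of $Y$ and $Y'$, obtained by flipping every bit of each independently with probability $\delta$.

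\begin{lemma}[Main lemma]\label{lem:main}
For each pair of bit tables $y,y'$, let $P_{y,y'}$ be a distribution on a finite set of records, of the product form
\[
P_{y,y'}(\tau)=a(y,\tau)\,b(y',\tau),\qquad a,b\ge0 .
\]
Let each record $\tau$ determine a set $H(\tau)$ of at most $q$ vertices. Define the total sensitivity
\[
\sigma=\E\sum_j\Big(h^2(P_{Y,Y'},P_{Y^j,Y'})+h^2(P_{Y,Y'},P_{Y,Y'^j})\Big).
\]
Then, for $\tau$ drawn from $P_{Y,Y'}$,
\[
\Pr[v\in H(\tau)]\le\frac qN+21\sqrt{\frac{rn^2\sigma+1}{N}} .
\]
\end{lemma}

\begin{proof}
Draw two more independent uniform vertices $u,w$. We write defect sets as formal sums modulo $2$, so $u+w$ means $\{u\}\triangle\{w\}$ and $0$ means $\emptyset$. Let
\[
F(D,D')=\sqrt{P_{Y(\zeta,D),\,Y(\zeta,D')}},
\]
a random unit vector with nonnegative entries.

\paragraph{Step 1: Flipping a bit in both tables.}
For a bit $j$ not at $v$, let $F_j^{\beta\beta'}$ be $\sqrt{P_{Y,Y'}}$ after bit $j$ is overwritten by $\beta$ in $Y$ and by $\beta'$ in $Y'$. Put $J_j=\|F_j^{00}-F_j^{11}\|^2$, and put $J_j=0$ for bits at $v$. None of these quantities depends on $U_j$. We have
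\[
J_j\le2\|F_j^{00}-F_j^{10}\|^2+2\|F_j^{11}-F_j^{10}\|^2 .
\]
When $Y_j=Y'_j=0$, the first squared norm equals $h^2(P_{Y,Y'},P_{Y^j,Y'})$. When $Y_j=Y'_j=1$, the second equals $h^2(P_{Y,Y'},P_{Y,Y'^j})$. Ideal tables take values in $[1/4,3/4]$, so each of these two events has probability at least $1/4$ given everything except $U_j$. Therefore
\begin{equation}\label{eq:jump}
\E\sum_jJ_j\le8\sigma .
\end{equation}

\paragraph{Step 2: Rotating along a path.}
The $n$ substrings of length $n+1$ of the concatenation $uw$ form a directed walk from $u$ to $w$. Let $m_e$ be the number of times that this walk uses $e$. Each substring is a uniform edge, so $\E\, m_e=n/(2N)$. For $t\in[0,\pi]$ define
\[
\zeta(t)_e=\zeta_e\exp(itm_e).
\]
Replacing $\zeta$ by $\zeta(t)$ multiplies $\omega_e$ by $\exp(2itm_e)$. At a vertex $x$ the contributions of the walk cancel except at its ends, so $\omega_x$ is multiplied by $\exp(it(\mathbf 1[x=w]-\mathbf 1[x=u]))$. In particular, for every $D$,
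\[
p_{\zeta(\pi),D}=p_{\zeta,\,D+u+w}.
\]

Fix $u,v,w$ with $v\notin\{u,w\}$, and follow the pair of tables $Y(\zeta(t),0)$, $Y(\zeta(t),v)$ as $t$ goes from $0$ to $\pi$. The corresponding vector goes from $F(0,v)$ to $F(u+w,u+v+w)$. The bits at $v$ never change. Any other bit $j=(z,i)$ has the same value in both tables, and it changes only when $p_z(t):=p_{\zeta(t),0}(z)$ crosses $U_j$. Almost surely no two bits change at the same time.

A bit belonging to an edge $e$ changes at most $2m_e$ times, and a bit at $u$ or $w$ changes at most twice. So there are at most $4rn+8r\le8rn$ changes. Let $J_j(t)$ be $J_j$ evaluated with $\zeta(t)$ in place of $\zeta$. A change of bit $j$ at time $t$ moves the vector by $\sqrt{J_j(t)}$. The triangle and Cauchy--Schwarz inequalities give
\[
\|F(0,v)-F(u+w,u+v+w)\|^2\le8rn\sum_{j=(z,i)}\ \sum_{t:\,p_z(t)=U_j}J_j(t).
\]
Since $J_j(t)$ does not depend on $U_j$, a change of variables on each monotone piece of $p_z$ yields
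\[
\E_{U_j}\sum_{t:\,p_z(t)=U_j}J_j(t)=\int_0^\pi\Big|\frac{dp_z}{dt}\Big|\,J_j(t)\,dt\le\lambda_z\int_0^\pi J_j(t)\,dt .
\]
Here $\lambda_z=m_e/2$ if $z$ belongs to the edge $e$, $\lambda_z=1/4$ if $z$ is at $u$ or $w$, and $\lambda_z=0$ otherwise.

For fixed $u,v,w,t$, the pair $(\zeta(t),U)$ has the same law as $(\zeta,U)$. Hence $\E[J_j(t)\mid u,v,w]=\E[J_j\mid v]$. The number $\lambda_z$ depends only on $u,w$, and $\E\lambda_z\le n/(4N)$ for every $z$. Finally, the event $v\in\{u,w\}$ has probability at most $2/N$, and the squared distance is always at most $2$. With \eqref{eq:jump} we obtain
\begin{equation}\label{eq:loop}
\E\|F(0,v)-F(u+w,u+v+w)\|^2\le 8rn\cdot\frac{\pi n}{4N}\cdot8\sigma+\frac4N
=\frac{16\pi rn^2\sigma+4}{N}=:\eta .
\end{equation}

\paragraph{Step 3: Adding the defects to one table only.}
We use the Pythagorean inequality of \citep{bjks}, whose proof we recall. For fixed $\zeta$ and $U$, the product form lets us write $F(D,D')(\tau)=f_D(\tau)g_{D'}(\tau)$ with $f,g\ge0$. Thus for any defect sets $D,D',G,G'$,
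\begin{align*}
\langle F(D,D'),F(D,G')\rangle+\langle F(G,D'),F(G,G')\rangle
&=\sum_\tau(f_D^2+f_G^2)\,g_{D'}g_{G'}\\
&\ge2\langle F(D,D'),F(G,G')\rangle .
\end{align*}
All of these are unit vectors, so $\|F(D,D')-F(D,G')\|^2\le2\|F(D,D')-F(G,G')\|^2$. Applying this to \eqref{eq:loop} gives
\[
\E\|F(0,v)-F(0,u+v+w)\|^2\le2\eta .
\]

\paragraph{Step 4: Symmetry.}
Exchanging the names of $u$ and $v$ shows that $\E\|F(0,u)-F(0,u+v+w)\|^2\le2\eta$ as well. Hence
\[
\E\|F(0,v)-F(0,u)\|^2\le8\eta ,
\]
and the record distributions for a defect at $v$ and for a defect at $u$ have expected total variation distance at most $\sqrt{8\eta}$. When the defect is at $u$, the record is independent of $v$, so $v\in H(\tau)$ with probability at most $q/N$. When the defect is at $v$, this probability is therefore at most $q/N+\sqrt{8\eta}$. The lemma follows since $128\pi<21^2$.
\end{proof}

The next lemma shows that noise limits the sensitivity of a short transcript.

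\begin{lemma}\label{lem:info}
Let $\xi$ be a $\delta$-noisy copy of a string $y$, and let $\tau$ be generated from $\xi$ by a fixed randomized map. Write $R_y$ for the law of $\tau$. Then for every distribution $Q$,
\[
\sum_jh^2(R_y,R_{y^j})\le\frac1\delta\,\E_\xi\,\KL\big(\mathrm{law}(\tau\mid\xi)\,\|\,Q\big).
\]
\end{lemma}

\begin{proof}
Let $R^0$ and $R^1$ be the laws of $\tau$ given $\xi_j=y_j$ and given $\xi_j\ne y_j$. Then $R_y=(1-\delta)R^0+\delta R^1$ and $R_{y^j}=\delta R^0+(1-\delta)R^1$. As $\delta\le1/2$, the latter is a convex combination of $R_y$ and $R^1$. By convexity of $\KL$,
\[
h^2(R_y,R_{y^j})\le\KL(R_{y^j}\|R_y)\le\KL(R^1\|R_y)\le I(\xi_j;\tau)/\delta .
\]
The last step uses $I(\xi_j;\tau)=(1-\delta)\KL(R^0\|R_y)+\delta\KL(R^1\|R_y)$. The bits of $\xi$ are independent, so $\sum_jI(\xi_j;\tau)\le I(\xi;\tau)$. Finally, $I(\xi;\tau)\le\E_\xi\KL(\mathrm{law}(\tau\mid\xi)\|Q)$ for every $Q$.
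\end{proof}

\paragraph{Debates have the product form.}
Fix two strategies and an oracle for $V$. The probability of a record $\tau$ is a product of three terms: the probability that $A$ sends its bits of $\tau$ when shown the preceding parts of $\tau$, the same probability for $B$, and the probability of the coins and oracle answers of $V$. Suppose now that the strategy of $A$ and the oracle of $V$ are generated from $y$, and that the strategy of $B$ is generated independently from $y'$. Averaging gives the form required by Lemma~\ref{lem:main}. In both applications below, $H(\tau)$ is the set of vertices at which $V$ asks a question.

\section{Missing Proofs for Stochastic Debate}\label{app:stochastic}

\begin{proof}[Proof of Theorem~\ref{thm:stochastic}]
For part 1 we first construct machines that have error at most $N^{-3}$ on every oracle $p$ within $1/200$ of an ideal table.

\paragraph{The fast machine.}
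Ask each question $O(n)$ times. Except with probability $N^{-3}$, all the sample means are within $1/400$ of $p$. Round them down to multiples of $1/400$, store them, and run the decoder of Lemma~\ref{lem:decode}. The vertex with index $k$ meets the edges with indices $2k$, $2k+1$, $k$ and $k+N$, so sequential scans of a constant number of copies of the table suffice. The time is $N\poly(n)$.

\paragraph{The small-space machine.}
Draw $\theta$ uniformly from the $N^2$ multiples of $1/(400N^2)$ in $[0,1/400)$, and let $\Gamma=\theta+\frac1{400}\mathbb Z$. Let $t(z)$ be the largest point of $\Gamma$ that is at most $p(z)$, minus $\theta$. Then $t$ is a rounded table within $1/200$ of $p$, so the decoder is correct on it.

The machine runs the decoder and recomputes $t(z)$ at each read, as follows. For $k=1,2,\dots$, it uses $O(n4^k)$ samples to estimate $p(z)$ within $2^{-k}$, with failure probability $N^{-2}$. It stops when the estimate is more than $2^{-k}$ from $\Gamma$. Let $\rho(z)$ be the distance from $p(z)$ to $\Gamma$. If $\rho(z)>0$ and the estimates are accurate, the final estimate lies in the same cell of $\Gamma$ as $p(z)$, so it determines $t(z)$. The procedure stops once $2^{1-k}<\rho(z)$ at the latest, having used $O(n/\rho(z)^2)$ samples.

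For every $\gamma>0$ we have $\Pr_\theta[\rho(z)\le\gamma]\le800\gamma+N^{-2}$. Let $\gamma_0=10^{-6}/N$. With probability at least $0.99$, every $\rho(z)$ exceeds $\gamma_0$. Summing over the scales $\gamma=2^k\gamma_0$ gives
\[
\E\big[\rho(z)^{-2}\,\mathbf 1[\rho(z)>\gamma_0]\big]=O(1/\gamma_0)=O(N).
\]
Cut the run off after $CnN^2$ samples, for a large constant $C$. By Markov's inequality and a union bound over the $O(nN)$ estimates, the run is correct with probability at least $0.9$. The majority of $O(n)$ independent runs has error at most $N^{-3}$. The machine stores only $\theta$ and a constant number of counters, so it uses space $O(n)$ and time $N^2\poly(n)$.

\paragraph{The Lipschitz condition.}
Take either machine, and let $T\le N^2\poly(n)$ be its running time. Let $p\in\cF_n$ and $\|p'-p\|_\infty=\epsilon>0$. If $\epsilon\ge1/400$, the acceptance probabilities differ by at most $1\le400\epsilon$.

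Otherwise let $p_\lambda=p+\lambda(p'-p)$ for $\lambda\in[0,1]$. All these tables are within $1/200$ of one ideal table, so the event $\mathcal E$ that the machine outputs the wrong label has probability at most $N^{-3}$ under each. Its derivative in $\lambda$ is $\E[\mathbf 1_{\mathcal E}W]$, where
\[
W=\sum_k\big(p'(z_k)-p(z_k)\big)\,\frac{a_k-p_\lambda(z_k)}{p_\lambda(z_k)(1-p_\lambda(z_k))}
\]
and $z_k,a_k$ are the $k$-th question and answer. The summands are martingale differences with conditional variance at most $6\epsilon^2$. By Cauchy--Schwarz, the derivative has absolute value at most $\epsilon\sqrt{6TN^{-3}}\le\epsilon$. In both cases the difference is less than $401\epsilon$, which proves part 1.

\paragraph{The lower bound: setup.}
Fix a debate as in part 2. For each table $p$ let $A_p$ be a strategy that achieves completeness if $p$ is a yes oracle, and an arbitrary allowed strategy otherwise. Define $B_p$ likewise for no oracles.

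Use the distribution of Appendix~\ref{app:main} with $\delta=10^{-3}$ and $r=\lceil C_1qn/\alpha^2\rceil$. Let $p$ and $p'$ be the tables of block averages of $X$ and $X'$. Run $A_p$ against $B_{p'}$, with $V$ querying the stochastic oracle $p$. The same procedure can be started from any bit tables $y,y'$ in place of $Y,Y'$. Let $P_{y,y'}$ be the law of its record, averaged over the noise. This has the product form.

Given $\zeta$ and $v$, block $z$ of $X$ consists of independent bits with mean $\mu(z)=\delta+(1-2\delta)p_{\zeta,\emptyset}(z)$. Define $\mu'$ likewise for $X'$. The two means agree except at $v$, take values in $[1/4,3/4]$, and are within $\delta/2$ of their ideal tables. Let
\[
\Delta=\max\{\|p-\mu\|_\infty,\ \|p'-\mu'\|_\infty\}.
\]
Hoeffding's inequality and a union bound over $12N$ blocks give $\E\Delta^2=O(n/r)$. Choose the constant $C_1$ so that
\begin{equation}\label{eq:delta}
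q\,\E\Delta^2\le10^{-8}\alpha^2 .
\end{equation}

\paragraph{The verifier must find the defect.}
By \eqref{eq:delta}, $\Delta\le10^{-3}$ with probability at least $0.99$. Fix such an outcome. Then $p$ is a yes oracle and $p'$ is a no oracle. With the same strategies $A_p$ and $B_{p'}$, the verifier accepts with probability at least $c$ when it queries $p$, and at most $s$ when it queries $p'$.

Let $p''$ agree with $p'$ at $v$ and with $p$ elsewhere. The runs with oracles $p$ and $p''$ can be coupled to coincide until $V$ asks a question at $v$. Also $\|p''-p'\|_\infty\le2\Delta$. By the chain rule and \eqref{eq:ber}, the runs with oracles $p''$ and $p'$ have divergence at most $24q\Delta^2$, and hence total variation distance at most $5\sqrt q\,\Delta$. So for this outcome $V$ asks at $v$ with probability at least $\alpha-5\sqrt q\,\Delta$. Averaging and using \eqref{eq:delta},
\begin{equation}\label{eq:hit}
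\Pr[v\in H(\tau)]\ge0.99\alpha-5\sqrt q\,\E\Delta\ge\alpha/2 .
\end{equation}

\paragraph{The sensitivity is small.}
Fix $\zeta,U,v$ and apply Lemma~\ref{lem:info} with $\xi=(X,X')$. Let $Q$ be the law of the record when both sides send uniformly random bits and $V$ queries the oracle $\mu$. In the chain rule for $\KL(\mathrm{law}(\tau\mid\xi)\|Q)$, each bit sent by a side contributes at most $\ln2$. Each oracle answer contributes at most $6\Delta^2$, by \eqref{eq:ber}. The coins and messages of $V$ contribute nothing. Therefore
\[
\sigma\le\big(L\ln2+6q\,\E\Delta^2\big)/\delta=O(L+1).
\]
Lemma~\ref{lem:main} and \eqref{eq:hit} now give
\[
\frac\alpha2\le\frac qN+O\!\left(\sqrt{\frac{q(L+1)n^3}{\alpha^2N}}\right).
\]
One of the two terms on the right is at least $\alpha/4$. In either case $q(L+1)=\Omega(\alpha^4N/n^3)$, which proves part 2.

\paragraph{Matching protocols.}
For $L=0$, the verifier runs the fast machine. For $q=O(1)$, side $A$ sends a rounded table $t$, and $V$ rejects unless the decoder outputs $+1$ on it. Side $B$ then names a question $z$. The verifier estimates $p(z)$ within $1/400$ with probability $0.9$, and accepts if the estimate is within $2/400$ of $t(z)$.

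For a yes oracle, $A$ wins with probability at least $0.9$ by rounding $p$. For a no oracle, Lemma~\ref{lem:decode} shows that any $t$ that passes the decoder has an entry more than $4/400$ from the ideal table. That entry is more than $3/400$ from $p$, and $B$ wins with probability at least $0.9$ by naming it. This proves part 3.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pspace}]
The oracle $\Oracle$ contains one table from $\cF_n$ for each large $n$, on disjoint sets of questions of length $O(n)$, and is $0$ elsewhere. The language contains the strings of length $n$ when the $n$-th table is a yes oracle. The small-space machine decides it and queries only the $n$-th table, so it is $401$-Lipschitz at $\Oracle$.

Let $\kappa>0$ be such that part 2 of Theorem~\ref{thm:stochastic} reads $q(L+1)\ge\kappa2^n/n^3$ for gap $1/5$. List the countably many Turing machine verifiers that violate this inequality on input $1^n$ for infinitely many $n$. Here the description of a verifier includes the rules of its debate. We defeat them in turn, fixing finitely many tables each time.

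For the next verifier, choose such an $n$ whose table is not yet fixed. On input $1^n$ it can query only finitely many other tables. Fix those arbitrarily if they are still free, and regard their answers as part of its coins. By Theorem~\ref{thm:stochastic} there is a table in $\cF_n$ for which the truthful side cannot guarantee a win with probability $3/5$. Make it the $n$-th table. Later choices do not affect this game. Any table that is never fixed can be chosen arbitrarily.
\end{proof}

\section{Missing Proofs for Inexact Oracles}\label{app:inexact}

\begin{proof}[Proof of Theorem~\ref{thm:inexact}]
~
\paragraph{The machine.}
Run the decoder on the block averages, rounded down to multiples of $1/400$ and recomputed at each read. For large $C_0$, Hoeffding's inequality shows that with probability at least $9/10$ a $\delta$-random set has at most $r/400$ elements in every block. After any alteration inside such a set, the rounded averages are within $3/400$ of the ideal table. By Lemma~\ref{lem:decode} the output is unchanged.

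\paragraph{The lower bound: setup.}
Use the distribution of Appendix~\ref{app:main} with $r=C_0n$ and noise rate $\delta'$. Take $\delta'=\delta$ for inexact provers and $\delta'=\delta/3$ for an inexact verifier. For large $C_0$, except with probability $1/N$, the tables $Y,X$ are yes oracles of $\cG_n$ and $Y',X'$ are no oracles.

In both models the truthful strategies are functions of a bit table. Call them $A_x$ and $B_x$, and extend them arbitrarily to all bit tables $x$. Consider two experiments in which $A_X$ plays against $B_{X'}$. In the first, $V$ queries $Y$. In the second, $V$ queries $Y'$. We claim that $V$ accepts with probability at least $c-1/N$ in the first, and at most $s+1/N$ in the second.

\paragraph{Inexact provers.}
Given $Y$ and $X'$, the table $X$ is a $\delta$-noisy copy of $Y$. So the first experiment is a debate with true oracle $Y$ and truthful side $A$, against an opponent who does not see the prediction errors. Symmetrically, the second is a debate with true oracle $Y'$ and truthful side $B$. The claim follows.

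\paragraph{Inexact verifier.}
In the first experiment regard $X$ as the true oracle. Given $\zeta$ and $X$, the events $Y_j\ne X_j$ are independent. By Bayes' rule each has probability at most
\[
\frac{\frac34\delta'}{\frac34\delta'+\frac14(1-\delta')}\le3\delta'=\delta .
\]
An opponent can therefore produce $Y$ with the correct conditional law, by flipping each question of a $\delta$-random set with a suitable probability. It then samples $X'$ given $(\zeta,X,Y)$ and plays $B_{X'}$. So completeness applies. The second experiment is symmetric: condition on $(\zeta,v,X')$ and regard $X'$ as the true oracle. The claim follows in this model too.

\paragraph{Bounding the sensitivity.}
Let $P_{y,y'}$ be the law of the record in the first experiment, started from bit tables $y,y'$. It has the product form. Since $Y$ and $Y'$ differ only at $v$, the claim gives $\Pr[v\in H(\tau)]\ge\alpha-2/N$.

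Fix $y,y'$ and write $P=P_{y,y'}$. Let $\tilde P_j$ be the law of the record when $X$ is a noisy copy of $y^j$ but $V$ still queries $y$. Apply Lemma~\ref{lem:info} with the oracle of $V$ fixed to $y$, and with $Q$ the law of the record when both sides send random bits. This gives
\begin{equation}\label{eq:sens}
\sum_j\Big(h^2(P,\tilde P_j)+h^2(P,P_{y,y'^j})\Big)\le L/\delta' .
\end{equation}
Let $K_j$ be the set of records in which $V$ asks question $j$. The laws $\tilde P_j$ and $P_{y^j,y'}$ agree outside $K_j$, so
\[
h(\tilde P_j,P_{y^j,y'})\le\sqrt{2\tilde P_j(K_j)}\le\sqrt2\,\Big(\sqrt{P(K_j)}+h(P,\tilde P_j)\Big).
\]
By the triangle inequality, $h^2(P,P_{y^j,y'})\le12\,h^2(P,\tilde P_j)+4P(K_j)$. Since $\sum_jP(K_j)\le q$, inequality \eqref{eq:sens} yields $\sigma\le12L/\delta'+4q$. Lemma~\ref{lem:main} then gives
\[
\alpha\le\frac{q+2}{N}+O\!\left(\sqrt{\frac{n^3(L/\delta+q)}{N}}\right),
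\]
and so $L/\delta+q=\Omega(\alpha^2N/n^3)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $k=\lfloor10\delta m\rfloor$. Run the debate of Fact~\ref{fact:bisect} $2k+1$ times in sequence and take the majority verdict. After each run, $V$ announces its questions and the answers that it received. The truthful side overwrites its own table with these answers, and plays each run according to its current table.

\paragraph{Completeness and soundness.}
By Markov's inequality and robustness, with probability at least $4/5$ we have $|E|\le k$ and no alteration inside $E$ changes the output. Assume this. In both models, the truthful side's table always differs from the true oracle, and from the verifier's oracle, only inside $E$. So $M$ has the correct output on that table.

If all answers that $V$ receives in a run agree with the table, the truthful side wins that run by Fact~\ref{fact:bisect}. Hence each lost run permanently removes a disagreement with the verifier's oracle. At most $k$ runs are lost.

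\paragraph{Efficiency.}
There are $O(1+\delta m)$ runs, each of length $O(S\log T)$ and with $O(1)$ queries.
\end{proof}

\section{Missing Proof for Tolerant Computations}\label{app:tolerant}

\begin{proof}[Proof of Theorem~\ref{thm:tolerant}]
~
\paragraph{From machines to debates.}
Call a sequence of steps \emph{valid} if all its queries are answered by $\epsilon$-readings. A valid run cannot repeat a configuration, since every valid run halts. So we may assume that the machine takes exactly $T=2^{\poly(n)}$ steps and has a unique accepting configuration.

Side $A$ claims that a valid run leads from the initial configuration to the accepting one. For $\log T$ rounds, $A$ names a midpoint and $B$ selects one of the two halves. For the single step that remains, $A$ names the reading, if there is one. The verifier checks the transition. If the step is a query $z$, it also estimates $p(z)$ within $\epsilon/4$ with probability $0.9$, using $O(1/\epsilon^2)$ samples, and checks that the reading is within $\epsilon/2$ of the estimate.

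On a yes input, $A$ follows a run whose readings are all within $\epsilon/4$ of the truth, and wins with probability at least $0.9$. On a no input there is no valid accepting run. So $B$ can always select a half whose endpoints are not joined by a valid sequence of the required length. The last step then has an illegal transition or a reading that is off by more than $\epsilon$, and $V$ rejects with probability at least $0.9$.

\paragraph{From debates to machines.}
A plain debate is a game tree of polynomial depth, whose value is at least $3/5$ on yes inputs and at most $2/5$ on no inputs. Its nodes take maxima for moves of $A$, minima for moves of $B$, and averages for the coins and queries of $V$. Evaluate the tree depth first. At each query node, request one $\epsilon$-reading and use it as the weight of the answer $1$. Exact arithmetic takes polynomial space.

A query node adds at most $\epsilon$ to the largest error among its children, and the other nodes add nothing. With $\epsilon=1/(20q)$, the value is computed within $1/20$ however the readings are chosen. Comparing it with $1/2$ decides the language.
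\end{proof}

\end{document}
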